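# Learning Acyclic Probabilistic Circuits Without Test Paths

Claude

*Autonomous unpublished manuscript*

**Abstract**

Angluin, Aspnes, Chen, Eisenstat and Reyzin proved that acyclic Boolean probabilistic circuits of constant fan-in and logarithmic depth can be learned in polynomial time from nonadaptive value injection queries. We give a short, self-contained proof of their theorem. The learner queries random experiments and then chooses gates greedily by least squares. The analysis rests on one inequality: the worst-case error of a proposed gate is at most a polynomial times its root mean square error on a random experiment. This inequality follows by induction from the hybrid argument that is already needed to add up the errors of the gates. The proof uses no test paths, distribution injection experiments or universal sets.

**Keywords:** probabilistic circuits, value injection queries, nonadaptive learning, random experiments, hybrid argument

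## 1. Introduction

Gene regulation, the spread of influence and other causal processes are often described by networks in which each node responds randomly to a few others. An experimenter may be able to control many of the nodes while measuring only one. A **value injection query** models this situation. The learner holds any chosen wires of a circuit at chosen values and sees the resulting value of the output wire. The goal is to predict the outcome of every such experiment without being told how the circuit is connected.

These queries were introduced by Angluin, Aspnes, Chen and Wu (2009b), whose Circuit Builder algorithm learns deterministic circuits of constant fan-in and logarithmic depth. Angluin et al. (2008b) treat larger alphabets. Angluin, Aspnes, Chen, Eisenstat and Reyzin (2009a, Theorem 12) extend the Circuit Builder result to Boolean circuits with probabilistic gates, and this is the theorem we reprove. Acharya et al. (2018) also learn causal networks from nonadaptive interventions, but their learner knows the graph and sees all the observable variables.

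The only earlier proof of the theorem that we know is the one by Angluin et al. (2008a, 2009a). It shows that the effect of a wire in any experiment remains visible, after some attenuation, in a *test path*, an experiment whose free wires form a path to the output. This requires experiments that inject distributions, rules for converting them back to values, and an accounting of shortcuts along paths. A universal set of experiments then supplies an equivalent of every test path. In all, the argument uses nine lemmas.

Our proof has two lemmas and passes directly from arbitrary experiments to random ones. We measure the error of a proposed gate by its *residual*, the change in output probability when the gate is substituted for the true one. Three observations then close an induction.

1. In the worst case, two circuits differ by at most the sum of the residuals of the gates of one in the other.
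2. In root mean square, the comparison can be reversed: each of these residuals is at most six times the difference of the circuits. This is because taking a residual is a bounded linear operation.
3. Once a few wires are fixed, a residual is itself a multiple of the difference of two circuits, and these circuits differ only at gates closer to the output.

Several ingredients come from earlier work. Adding one gate at a time is the method of Circuit Builder. The worst-case residual is the quantity in the definition of $\eta$-correctness of Angluin et al. (2009a). Our Lemma 1 is their Lemma 13 with a separate error for each wire, and it is also a form of the performance difference lemma of Kakade and Langford (2002). Our identity (3) corresponds to the Boolean case of Lemma 6 of Angluin et al. (2009a), whose Lemma 10 likewise proceeds from a wire to its successors and produces a weighted count of paths. Estimating a squared residual from two independent samples is a standard device (Baird, 1995). Our contribution is the induction in Lemma 2 and the learner it permits. The only outside result used to prove the theorem is Hoeffding's inequality.

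Section 2 gives the model. Section 3 defines residuals and proves the hybrid bound. Section 4 compares worst-case and random experiments, and Section 5 deduces the learning theorem (Theorem 3). Section 6, which is not needed for that theorem, shows that the same induction also yields a deterministic choice of queries.

## 2. Model

We use the model of Angluin et al. (2009a) with a Boolean alphabet, so a distribution on values can be identified with the probability of the value 1.

### 2.1 Probabilistic Circuits

Let $W$ be a set of $n$ **wires** with a designated **output wire** $z$. A **gate** $g$ for a wire $w$ consists of a set of **inputs** in $W\setminus\{w\}$ and a table giving a number in $[0,1]$ for each Boolean assignment to the inputs. The table may ignore some of the inputs.

A **circuit** $C$ assigns a gate $C_w$ to each wire $w$. Its **graph** has an edge $w\to u$ whenever $w$ is an input of $C_u$, and must be acyclic. The **fan-in** of $C$ is the largest number of inputs of a gate. The **depth** of $C$ is the largest number of edges on a directed path ending at $z$. A wire is **relevant** if it lies on such a path; in particular, $z$ is relevant.

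### 2.2 Experiments and Behavior

An **experiment** $e$ gives each wire a **state** in $\{0,1,*\}$. Wires in state $*$ are **free** and the others are **fixed**. If $x$ prescribes states for some wires, then $e|_x$ is the result of overwriting $e$ with $x$; for example, $e|_{w=1}$ fixes $w$ to 1. If $e$ fixes all the inputs of a gate $g$, then $g(e)$ denotes the corresponding table entry.

To run $C$ under $e$, visit the wires in topological order. A fixed wire takes its fixed value. A free wire takes the value 1 with the probability that its table assigns to the values of its inputs, using fresh randomness. Let $C(e)$ be the probability that $z$ takes the value 1. The function $e\mapsto C(e)$ is the **behavior** of $C$, and we denote it also by $C$.

If $e$ fixes $z$, then $C(e)=e(z)$. The states of irrelevant wires do not affect $C(e)$. If $e$ fixes the inputs of $C_w$, then under $e|_{w=*}$ the value of $w$ is a coin flip independent of the randomness of the other gates. Conditioning on this flip gives

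$$C(e|_{w=*})=C_w(e)\,C(e|_{w=1})+(1-C_w(e))\,C(e|_{w=0}).\tag{1}$$

### 2.3 The Learning Problem

A **value injection query** submits an experiment $e$ and returns the value of $z$ in an independent run of the target circuit $C$ under $e$. The learner is given $W$, $z$ and $\varepsilon,\delta\in(0,1)$. With probability at least $1-\delta$ it must output a circuit $H$ that is **$\varepsilon$-behaviorally equivalent** to $C$, meaning that $|C(e)-H(e)|\le\varepsilon$ for every experiment $e$. The learner is **nonadaptive** if it chooses all its queries before seeing any answer.

## 3. Preliminary Results

We judge a gate by how far it is from satisfying (1). Let $g$ be a gate for $w$, and let $F$ be any real function on experiments. The **residual** $R_{w,g}F$ is the function given by

$$(R_{w,g}F)(e)=F(e|_{w=*})-g(e)\,F(e|_{w=1})-(1-g(e))\,F(e|_{w=0})\tag{2}$$

if $e$ fixes the inputs of $g$, and by 0 otherwise.

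The map $R_{w,g}$ is linear, and (1) says that *a circuit's own gates have residual zero*: $R_{w,C_w}C=0$. More generally, if $e$ fixes the inputs of both $g$ and $C_w$, then substituting (1) into (2) gives

$$(R_{w,g}C)(e)=\bigl(C_w(e)-g(e)\bigr)\bigl(C(e|_{w=1})-C(e|_{w=0})\bigr).\tag{3}$$

A **random experiment** independently gives each wire the state $0$, $1$ or $*$ with probability $1/4$, $1/4$ or $1/2$, respectively. We use two norms,

$$\|F\|_\infty=\max_e|F(e)|\qquad\text{and}\qquad\|F\|_2=\bigl(\mathbb E\,[F(e)^2]\bigr)^{1/2},$$

where the expectation is over a random experiment.

Suppose $x$ prescribes the states of $j$ wires, and write $F^x(e)=F(e|_x)$. A random experiment agrees with $x$ with probability at least $4^{-j}$, and conditioned on this event the mean of $F^2$ is $\|F^x\|_2^2$. Hence

$$\|F^x\|_2\le 2^j\|F\|_2.\tag{4}$$

Since $|R_{w,g}F|\le|F^{w=*}|+|F^{w=1}|+|F^{w=0}|$ pointwise, it follows that

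$$\|R_{w,g}F\|_2\le 6\|F\|_2.\tag{5}$$

The first lemma is the hybrid bound. The two circuits in it need not have the same graph.

**Lemma 1** *For any circuits $A$ and $B$ on $W$ with output wire $z$,*

$$\|A-B\|_\infty\le\sum_{u\in W}\|R_{u,B_u}A\|_\infty.$$

**Proof** Let $F=A-B$. Since $R_{u,B_u}B=0$, we have $R_{u,B_u}F=R_{u,B_u}A$. We show by induction on the number of free wires of $e$ that

$$|F(e)|\le\sum_{u\text{ free in }e}\|R_{u,B_u}F\|_\infty.$$

If no wire is free, then $F(e)=0$. Otherwise let $u$ be the first free wire in a topological order of $B$, so that $e$ fixes the inputs of $B_u$. By (2), $F(e)$ equals $(R_{u,B_u}F)(e)$ plus a convex combination of $F(e|_{u=1})$ and $F(e|_{u=0})$. Applying the inductive hypothesis to these two values gives the bound. ■

## 4. Random Experiments

We now show that a residual that is large on some experiment cannot be very small on a random one. Fix an integer $k\ge1$ and put $\beta=6\cdot4^k$. For a wire $w$ of a circuit graph, let $K_w$ be the sum of $\beta^{|p|}$ over all directed paths $p$ from $w$ to $z$, where $|p|$ is the number of wires on $p$. Then $K_w\ge\beta$ if $w$ is relevant, and

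$$K_w=\beta\sum_{u:\,w\to u}K_u\qquad\text{for }w\ne z.\tag{6}$$

**Lemma 2** *Let $C$ be a circuit of fan-in at most $k$, and let $g$ be a gate for a wire $w$ with at most $k$ inputs. Then*

$$\|R_{w,g}C\|_\infty\le K_w\,\|R_{w,g}C\|_2.$$

**Proof** Fix the graph and a topological order. We use backward induction on $w$, proving the statement simultaneously for all circuits with this graph and all $g$. Write $r=R_{w,g}C$. We may assume that $r$ is not identically zero, and hence that $w$ is relevant.

Among the experiments maximizing $|r|$, choose $e_0$ with the fewest free wires. It fixes the inputs of $g$, because $r(e_0)\ne0$. It also fixes every wire before $w$. Indeed, suppose that the first free wire $v$ came before $w$. Applying (1) at $v$ to each of the three terms of (2) would give

$$r(e_0)=C_v(e_0)\,r(e_0|_{v=1})+(1-C_v(e_0))\,r(e_0|_{v=0}),$$

so one of the experiments on the right would be a maximizer with fewer free wires.

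Let $S$ be the set of the at most $2k$ wires that are inputs of $g$ or of $C_w$. Let $x$ be the Boolean assignment that $e_0$ makes to $S$, and define

$$\lambda=C_w(e_0)-g(e_0),\qquad A(e)=C(e|_{x,\,w=1}),\qquad B(e)=C(e|_{x,\,w=0}).$$

By (3), $r^x=\lambda(A-B)$. Thus $\|r\|_\infty=|\lambda|\,\|A-B\|_\infty$ by the choice of $e_0$, and $|\lambda|\,\|A-B\|_2\le4^k\|r\|_2$ by (4). It therefore suffices to prove

$$\|A-B\|_\infty\le4^{-k}K_w\,\|A-B\|_2.\tag{7}$$

If $z\in S\cup\{w\}$, then $A-B$ is constant, and (7) holds because $K_w\ge\beta$.

Otherwise $A$ and $B$ are themselves the behaviors of circuits with the same graph as $C$. To obtain these circuits, substitute the prescribed values of the wires of $S\cup\{w\}$ into every table of $C$, keeping those wires as ignored inputs. The two circuits have the same gate at $u$ unless $w\to u$, and wherever $A_u=B_u$ we have $R_{u,B_u}A=0$. Consequently

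$$
\begin{aligned}
\|A-B\|_\infty
&\le\sum_{u:\,w\to u}\|R_{u,B_u}A\|_\infty&&\text{by Lemma 1}\\
&\le\sum_{u:\,w\to u}K_u\,\|R_{u,B_u}A\|_2&&\text{by induction}\\
&=\sum_{u:\,w\to u}K_u\,\|R_{u,B_u}(A-B)\|_2&&\text{since }R_{u,B_u}B=0\\
&\le 6\sum_{u:\,w\to u}K_u\,\|A-B\|_2&&\text{by (5).}
\end{aligned}
$$

By (6), this is (7). ■

## 5. Learning Boolean Probabilistic Circuits

By Lemma 2, it is enough to find gates whose residuals have small mean square, and a mean square can be estimated by sampling.

**Theorem 3** (Angluin et al., 2009a) *Fix constants $c$ and $k$. There is a nonadaptive algorithm with the following guarantee. Given value injection queries to any acyclic Boolean probabilistic circuit $C$ with $n$ wires, fan-in at most $k$ and depth at most $c\log n$, it outputs with probability at least $1-\delta$ a circuit that is $\varepsilon$-behaviorally equivalent to $C$. Its running time is polynomial in $n$, $1/\varepsilon$ and $\log(1/\delta)$.*

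The proof occupies this section. Let $d=\lfloor c\log n\rfloor$. At most $k^\ell$ directed paths with $\ell$ edges end at $z$, so every wire $w$ of the target satisfies

$$K_w\le\sum_{\ell=0}^{d}k^\ell\beta^{\ell+1}\le K,\qquad\text{where }K=2\beta(k\beta)^d.$$

Note that $K$ is bounded by a polynomial in $n$.

Put $\eta=1/\lceil 2nK/\varepsilon\rceil$. A **candidate** is a pair $(w,g)$, where $g$ is a gate for $w$ that has at most $k$ inputs and whose table entries are multiples of $\eta$. The number of candidates is at most $M=n^{k+1}(1+1/\eta)^{2^k}$.

### 5.1 Choosing the Queries

Draw $m=\lceil2\eta^{-4}\ln(2M/\delta)\rceil$ independent random experiments $e_1,\dots,e_m$. For every $i$, every wire $w$ and every $\sigma\in\{0,1,*\}$, query $e_i|_{w=\sigma}$ twice. These are the only queries, so the algorithm is nonadaptive.

### 5.2 Estimating the Residuals

Fix a candidate $(w,g)$. Let $X_i$ be obtained from the definition of $(R_{w,g}C)(e_i)$ by replacing each probability $C(e_i|_{w=\sigma})$ with the first answer to that query. Define $Y_i$ in the same way from the second answers. The **score** of the candidate is

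$$\frac1m\sum_{i=1}^m X_iY_i.$$

Given $e_i$, the variables $X_i$ and $Y_i$ are independent, lie in $[-1,1]$ and have mean $(R_{w,g}C)(e_i)$. The products $X_iY_i$ are therefore independent variables in $[-1,1]$ with mean $\|R_{w,g}C\|_2^2$.

Hoeffding's (1963) inequality states that the average of $m$ independent variables in $[-1,1]$ differs from its expectation by more than $t$ with probability at most $2\exp(-mt^2/2)$. Take $t=\eta^2$ and apply a union bound. With probability at least $1-\delta$,

$$\bigl|\operatorname{score}(w,g)-\|R_{w,g}C\|_2^2\bigr|\le\eta^2\qquad\text{for every candidate }(w,g).\tag{8}$$

### 5.3 Building the Circuit

Initially no wire has a gate. Call a candidate $(w,g)$ **available** if $w$ has no gate yet and every input of $g$ has one. Repeat the following step $n$ times: choose an available candidate $(w,g)$ of least score and set $H_w=g$.

Gates with no inputs ensure that a candidate is available at every step. The resulting circuit $H$ is acyclic, because each wire receives its gate after its inputs do. Output $H$.

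### 5.4 Correctness

Assume (8), and consider any step of the construction. Among the wires without a gate, let $v$ be the first in a topological order of $C$. Rounding the table of $C_v$ to multiples of $\eta$ gives an available candidate. By (3), its residual has absolute value at most $\eta$ everywhere, so its score is at most $2\eta^2$.

The candidate $(w,H_w)$ chosen at this step therefore has score at most $2\eta^2$. By (8), $\|R_{w,H_w}C\|_2\le\sqrt3\,\eta\le2\eta$. This holds for every wire $w$, so Lemmas 1 and 2 give

$$\|C-H\|_\infty\le\sum_{w\in W}\|R_{w,H_w}C\|_\infty\le K\sum_{w\in W}\|R_{w,H_w}C\|_2\le2nK\eta\le\varepsilon.$$

### 5.5 Running Time

The algorithm makes $6nm$ queries, computes at most $M$ scores of $m$ terms each, and scans the candidates $n$ times. Every score is an integer multiple of $\eta^2/m$, so the arithmetic can be done exactly. For fixed $c$ and $k$, the quantities $1/\eta$, $M$ and $m$ are polynomial in $n$, $1/\varepsilon$ and $\log(1/\delta)$. This proves Theorem 3. ■

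## 6. Deterministic Queries

The algorithm of Angluin et al. (2009a) has two features that are not part of the statement of their theorem. It chooses its queries deterministically, and their number grows as $\varepsilon^{-2}$, whereas ours grows as $\varepsilon^{-4}\log(1/\varepsilon)$. Both features can be recovered by changing the norm in Lemma 2 and using a universal set, as they do.

Let $|F|_j$ be the maximum of $|F(e)|$ over experiments with at most $j$ free wires. For constant $F$ this equals $\|F\|_\infty$. In place of (4) and (5) we have

$$|F^x|_j\le|F|_j\quad\text{for Boolean }x,\qquad\qquad|R_{u,g}F|_j\le2|F|_{j+1}.$$

For a relevant wire $w$, let $d_w$ be the length of the longest path from $w$ to $z$. Its relevant successors $u$ have $d_u+1\le d_w$, and its irrelevant successors have zero residuals. With these substitutions, the proof of Lemma 2 gives $\|r\|_\infty\le K_w|r|_{d_w}$ for $r=R_{w,g}C$, even with $\beta=2$. Hence $\|r\|_\infty\le K|r|_d$ for every candidate.

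Suppose $e$ has at most $d$ free wires. Then $r(e')=r(e)$ whenever $e'$ agrees with $e$ on those free wires and $w$, on their inputs in $C$, on the inputs of $g$, and on $z$. These are at most $s=\min\{n,(k+1)(d+2)\}$ wires. So if a set $U$ of experiments exhibits every pattern of states on every $s$ wires, then

$$\|r\|_\infty\le K\max_{e\in U}|r(e)|.$$

Naor, Schulman and Srinivasan (1995) deterministically construct, in time polynomial in $N$ and $2^t$, a subset of $\{0,1\}^N$ exhibiting every pattern on every $t$ coordinates. Taking $N=2n$ and $t=2s$, and encoding each state by two bits, gives a suitable $U$ in time polynomial in $n$.

Now query $e|_{w=\sigma}$ for every $e\in U$, every $w$ and every $\sigma$, repeating each query $O(\eta^{-2}\log(n|U|/\delta))$ times. By Hoeffding's inequality, with probability at least $1-\delta$ all the empirical means are accurate to within $\eta$. Substitute them into (2), and score each candidate by its largest absolute estimated residual on $U$. Each score is then within $2\eta$ of $\max_{e\in U}|r(e)|$.

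Build $H$ as in Section 5.3. A rounded true gate has score at most $3\eta$, so each chosen gate has $\|r\|_\infty\le5K\eta$. With $\eta=1/\lceil5nK/\varepsilon\rceil$, Lemma 1 gives $\|C-H\|_\infty\le\varepsilon$.

## 7. Discussion and Open Problems

The essential use of the Boolean alphabet is in (3). Any change in the distribution of a bit is a multiple of the change from 0 to 1, and these two constants can be substituted into the gates that read the bit. Over a larger alphabet one must compare random values instead. A random value shared by several gates cannot in general be absorbed into their separate tables. The same obstacle underlies the three-symbol counterexample of Angluin et al. (2009a, Lemma 8).

For depth $d\ge1$, Lemma 2 loses a factor of $2^{O(kd)}$, and a loss of this form is necessary. Let $w$ be the constant 1, and connect it to the output through a chain of $d$ AND gates, each with $k-1$ further private inputs that are the constant 0. The residual of the constant-0 gate for $w$ is 1 when all the AND gates are free and all the private inputs are fixed to 1, and it is 0 otherwise. The ratio of its two norms is $2^{(k-1/2)d}$. We leave open the best constant in the exponent, and which distribution on experiments minimizes it.
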